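# NEWTON'S METHOD FOR PIPE NETWORKS: FAILURE OF CONSTANT STEPLENGTHS AND COMPLEXITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in flows and pressures, known in hydraulics as the global gradient algorithm, on gas and water networks made of pipes only. We prove that it is not globally convergent, and that no universal damping factor makes it so. For every loss exponent $\alpha>1$ and every constant steplength $\lambda\in(0,1]$, there is a network with one supply node and positive demands on which the iteration has an attracting cycle. No flow vanishes on the cycle, and the failure persists under perturbations of the data. We then give a two-sided nonmonotone linesearch along the unmodified Newton direction. From any nonzero flows that meet the demands, it reduces the energy error on a network with $m$ pipes by a factor $\epsilon_f$ in $O(m^{\alpha}\log(2\chi/\epsilon_f))$ iterations, where $\chi$ measures how small the initial flows are. For $\alpha=2$, every rule with steplengths in $[-1,1]$ needs $\Omega(m)$ iterations on a family of networks where this logarithm is $O(\log m)$.

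**Keywords:** nonlinear systems of equations; Newton's method; distribution networks; nonmonotone linesearch; convergence theory; complexity analysis

## 1. Introduction.

The subject of this work is Newton's method for the system

$$F(q,\pi)=\begin{pmatrix}\Phi(q)-h-A^T\pi\\ Aq+d\end{pmatrix}=0, \tag{1.1}$$

which describes the steady state of a distribution network. The network is a connected directed graph with $m$ pipes and nodes $0,\dots,n$, where node $0$ is the supply. The unknowns are the flows $q\in\mathbb R^m$ and the potentials $\pi\in\mathbb R^n$, that is, squared pressures for gas and heads for water, with $\pi_0=0$. The entry $(Aq)_v$ is the net outflow of node $v\ge1$, and $d_v$ is its demand. The vector $h$ accounts for several supplies at different pressures, merged into node $0$, and vanishes if there is only one. Finally, $\Phi(q)_e=\varphi_e(q_e)$ is the pressure loss in pipe $e$. The standard law is

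$$\varphi_e(t)=r_e|t|^{\alpha-1}t,\qquad r_e>0, \tag{1.2}$$

with $\alpha=2$ for fully turbulent flow and $\alpha=1.852$ in the Hazen–Williams formula.

System (1.1) is the optimality condition of a strictly convex problem [4]. Newton's method for it is the global gradient algorithm of Todini and Pilati [12], which is the solver in EPANET [11]. It was presented in [12] as unconditionally convergent, and it is routinely used without a linesearch. Its local convergence is understood, see e.g. [8]. The failures that we are aware of involve vanishing flows [6], or further components such as control valves and pressure-dependent demands [5]. To our knowledge, it was not known whether the method can fail on an open set of initial guesses when only pipes are present.

Marini, Morini and Porcelli [9] solved gas network models of this type, with valves and bounds, by Newton and Quasi-Newton steps. Their linesearch is nonmonotone and tries each direction with both signs. The finite-difference Newton variant was the fastest on most of their networks. Their complexity bound counts the iterations until either the residual or the steplength is small, so it does not bound the cost of solving the system. Their sufficient conditions for success assume uniformly bounded inverses, whereas under (1.2) the Jacobian is singular whenever the flow vanishes around a loop. This leaves two questions. Does Newton's method need a linesearch on a pipe network at all? If so, can a linesearch guarantee a solution in a polynomial number of iterations?

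We answer both in the affirmative. Our main result, Theorem 3.1, shows that for each $\alpha>1$ and each constant steplength in $(0,1]$, the full step included, some network has an attracting Newton cycle. Only the behaviour of the law at large flows matters. Hence the theorem covers the Darcy–Weisbach law with Colebrook friction in rough pipes, as well as laws regularized near zero flow. The networks are large and have widely varying coefficients. As in other counterexamples for Newton-type methods [10], we use a symmetry to reduce the orbit to a single step.

On the positive side, Theorem 4.3 gives a polynomial iteration bound for networks of pipes whose laws satisfy a power growth condition. It makes no assumption on the inverse of the Jacobian. Theorem 4.4 shows that, for $\alpha=2$, a polynomial dependence on $m$ cannot be avoided along Newton directions with steplengths in $[-1,1]$. Methods that leave these directions have better bounds: about $m^{1/7}$ reweighted linear systems suffice for $\alpha=2$ [1], and almost linear time is attainable [3]. Our bounds concern the Newton direction itself.

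Section 2 describes the iteration, and Section 3 constructs the cycles. Section 4 presents the linesearch and its iteration complexity.

### 1.1. Notations.

The symbol $\|\cdot\|$ denotes the maximum norm and the operator norm it induces. A flow $q$ is *balanced* if $Aq+d=0$. Iterates are written $q^k$, and $q^*$ is the flow that solves (1.1). We let $\varphi(t)=|t|^{\alpha-1}t$.

## 2. The Newton iteration.

Given $q$, a full Newton step leads to the solution $(\hat q,\hat\pi)$ of

$$\Phi(q)+\Phi'(q)(\hat q-q)=h+A^T\hat\pi,\qquad A\hat q+d=0. \tag{2.1}$$

This system does not involve the current potentials, and it is nonsingular if all the slopes $\varphi_e'(q_e)$ are positive. With steplength $\lambda$, the flows are updated by

$$\mathcal N_\lambda(q)=q+\lambda(\hat q-q),\qquad\text{so that}\qquad A\mathcal N_\lambda(q)+d=(1-\lambda)(Aq+d). \tag{2.2}$$

We use the same definitions for networks whose edges, then called *branches*, have other increasing laws.

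An *attracting cycle* is an orbit of $\mathcal N_\lambda$ of some period $N$, not reduced to a point, with two properties. Near its points all the laws are $C^2$ with positive slopes. Moreover, its *multipliers*, the eigenvalues of the derivative of $\mathcal N_\lambda^N$, have modulus less than one.

Such a cycle attracts an open set of initial guesses. Near it the Jacobian is uniformly invertible, and $\|F\|$ is bounded away from zero because $q^*$ is not on the cycle. By the implicit function theorem, an attracting cycle persists under perturbations of $\mathcal N_\lambda$ that are $C^1$-small near the cycle. In particular, it persists under small changes of $d$ and $C^2$-small changes of the laws.

## 3. Convergence analysis for constant steplengths.

**Theorem 3.1.** *Let $\alpha>1$ and $\lambda\in(0,1]$. Let $\psi$ be continuous, odd, increasing and $C^2$ for large $t$, and suppose that $t^{2-\alpha}\psi''(t)$ has a finite positive limit as $t\to\infty$. Then there is a network with one supply node, $h=0$, positive demands and laws $\varphi_e=r_e\psi$, $r_e>0$, for which $\mathcal N_\lambda$ has an attracting cycle. No flow vanishes on the cycle, and the cycle persists under all sufficiently small changes of $r$ and $d$.*

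The mechanism resembles a Marx generator, whose capacitors are charged in parallel and discharged in series. Two successive pressure pulses bring all the flows in a chain of pipes close to zero at the same iteration. The next linear system treats the chain as a short circuit. The pressure differences along it then add up to a larger pulse, which acts on the following chains. In a ring of chains the pulse travels forever.

Throughout this section $\alpha$ and $\lambda$ are fixed, and

$$\theta=1-\lambda/\alpha,\qquad \beta=1-1/\alpha,\qquad \kappa=\lambda\beta,\qquad \vartheta=(1+\theta)/2 .$$

All four numbers lie in $(0,1)$.

### 3.1. Driving two flows to zero.

Suppose that a pipe with law $\varphi$ carries $q\ne0$, and that (2.1) assigns to it the pressure loss $v$. Its next flow is

$$H(q,v)=\theta q+\frac{\lambda v}{\alpha|q|^{\alpha-1}}=\frac{\lambda\,(v+w\varphi(q))}{\alpha|q|^{\alpha-1}},\qquad w=\frac\alpha\lambda-1>0. \tag{3.1}$$

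Let $\bar q_i=1$ for odd $i$, $\bar q_i=2$ for even $i$, and $b_i=\bar q_i^{\,\alpha}$. Then $H(\bar q_i,b_i)=\bar q_i$. For $z=(c,c')$ define

$$y_1(c)=H(1,b_1-c)=1-\frac{\lambda c}{\alpha},\qquad y_2(c)=H(2,b_2+c)=2+2^{1-\alpha}\frac{\lambda c}{\alpha},$$

$$Z(z)=\big(H(y_1(c),b_1+c'),\ H(y_2(c),b_2-c')\big).$$

**Lemma 3.2.** *There is $z_*=(c_*,c_*')$ with positive components such that $y_1(c_*)<0$, $Z(z_*)=0$, and $Z'(z_*)$ is nonsingular.*

*Proof.* For $c>\alpha/\lambda$ we have $y_1<0<y_2$. By (3.1), the components of $Z$ are smooth positive multiples of

$$b_1+c'-w|y_1|^\alpha\qquad\text{and}\qquad b_2-c'+wy_2^\alpha. \tag{3.2}$$

Their sum $b_1+b_2-w(|y_1|^\alpha-y_2^\alpha)$ depends on $c$ only. It is positive at $c=\alpha/\lambda$. It tends to $-\infty$ as $c\to\infty$, because $|y_1|$ has a larger slope than $y_2$. Let $c_*$ be a zero of the sum. There $|y_1|>y_2$, so the derivative of the sum is negative. With $c_*'=b_2+wy_2(c_*)^\alpha$, both functions in (3.2) vanish and their Jacobian is nonsingular. □

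Fix an integer $p$ such that $E:=p(b_1+b_2)>(1+\kappa)c_*+c_*'$. To $z=(c,c')$ we associate the weights

$$\omega=c/E,\qquad \omega'=(\kappa c+c')/E. \tag{3.3}$$

Fix a closed ball $\mathcal D$ with center $z_*$ and radius $\bar r$ so small that, on $\mathcal D$, we have $y_1<0$, $\omega>0$, $\omega'>0$, $\omega+\omega'<1$ and

$$\|z-z_*-Z'(z_*)^{-1}Z(z)\|\le \bar r/2. \tag{3.4}$$

Finally, let $q_{\min}=\frac12\min\{1,\min_{\mathcal D}|y_1|\}$.

**Example.** For $\alpha=2$ and $\lambda=1$ we find $c_*=8(2+\sqrt{10})/3\approx13.77$ and $c_*'\approx33.61$. Thus $p=11$ is admissible.

### 3.2. An auxiliary network.

Let $N$ be an even integer and $\varepsilon=1/N$. All statements below are meant for $N$ sufficiently large. The constants $C$, and those in $O(\cdot)$, depend only on $\alpha$, $\lambda$, $p$ and $\mathcal D$.

For $\delta>0$ let

$$g(t)=\tfrac12\big(\varphi(t+\delta)+\varphi(t-\delta)\big),\qquad \mathcal R(q,v)=\frac q\alpha+\frac{v-g(q)}{g'(q)} .$$

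The function $g$ is odd, has positive slope, and is smooth near $0$. In particular $g''(0)=0$. We fix $\delta\in(0,q_{\min})$ so small that $\rho:=g'(0)\le\varepsilon^3$ and

$$\mathcal R(q,v)\ \text{ is within }\varepsilon^3\text{ of }\ \frac{v}{\alpha|q|^{\alpha-1}}\ \text{ in the $C^1$ norm on }\ \{q_{\min}\le|q|\le\varepsilon^{-3},\ |v|\le\varepsilon^{-1}\}. \tag{3.5}$$

The network depends on parameters $z_i=(c_i,c_i')\in\mathcal D$, one for each odd $i<2p$. They define $\omega_i,\omega_i'$ by (3.3). For even $i$ we set $\omega_i=\omega_i'=0$.

There are $N$ *cells*, indexed by $j$ modulo $N$. Cell $j$ has nodes $(j,1),\dots,(j,2p)$, the last of which is its *output*. We write $(j,0)$ for node $0$, and we take $d=0$ and $h=0$. The branches are the following.

- For $1\le i\le2p$, a *switch* goes from $(j,i-1)$ to $(j,i)$. Its law is $g(t)-(-1)^jb_i$.
- For $1\le i<2p$, linear branches join $(j,i)$ to the output of cell $j-2$, to the output of cell $j-1$, and to node $0$. Their conductances (inverse slopes) are $\omega_i/\varepsilon$, $\omega_i'/\varepsilon$ and $(1-\omega_i-\omega_i')/\varepsilon$. Branches of zero conductance are omitted.
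- A linear branch of conductance $\varepsilon^{-2}$ joins each output to node $0$.

The solution of (2.1) does not depend on the flows in the linear branches. Hence the switch flows evolve autonomously. By (2.2), an $N$-periodic orbit of the switch flows extends uniquely to an $N$-periodic orbit of $\mathcal N_\lambda$, and the additional multipliers equal $(1-\lambda)^N$. We may therefore restrict attention to the switches.

Multiply the flows and potentials of cell $j$ by $(-1)^j$. In these variables the iteration commutes with the cyclic shift of the cells. We seek an orbit in which the state of cell $j$ at iteration $k$ depends only on its *age* $a=k-j$ modulo $N$.

Let $q_a,\hat q_a,\pi_a\in\mathbb R^{2p}$ be the switch flows, the Newton flows and the Newton potentials of the cell of age $a$. Set

$$\pi_{a,0}=0,\qquad X_a=\pi_{a,2p},\qquad v_{a,i}=b_i+\pi_{a,i-1}-\pi_{a,i}.$$

The switch equations in (2.1) and the update (2.2) become

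$$\hat q_{a,i}=\beta q_{a,i}+\mathcal R(q_{a,i},v_{a,i}),\qquad q_{a+1,i}=\theta q_{a,i}+\lambda\mathcal R(q_{a,i},v_{a,i}). \tag{3.6}$$

The balance equations become

$$S\hat q_a=(L\pi)_a. \tag{3.7}$$

Here $(Sy)_i=\varepsilon(y_i-y_{i+1})$ for $i<2p$, $(Sy)_{2p}=\varepsilon^2y_{2p}$, and

$$\begin{aligned}(L\pi)_{a,i}&=\pi_{a,i}-\omega_iX_{a+2}+\omega_i'X_{a+1},\qquad i<2p,\\ (L\pi)_{a,2p}&=X_a+\varepsilon\sum_i\big[\omega_i(X_a-\pi_{a-2,i})+\omega_i'(X_a+\pi_{a-1,i})\big].\end{aligned}$$

Let $L_0$ be $L$ without the last sum. Then

$$(L_0^{-1}u)_{a,i}=u_{a,i}+\omega_iu_{a+2,2p}-\omega_i'u_{a+1,2p},\qquad L^{-1}=L_0^{-1}+O(\varepsilon), \tag{3.8}$$

$$\|S\|\le2\varepsilon,\qquad (S^{-1}\xi)_i=\varepsilon^{-2}\xi_{2p}+O(\varepsilon^{-1}\|\xi\|). \tag{3.9}$$

### 3.3. Existence and stability of the cycle.

**Lemma 3.3.** *The parameters $z_i\in\mathcal D$ can be chosen so that (3.6)–(3.7) have an $N$-periodic solution with $q_0=0$ and the following properties.*

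*i) For $1\le a\le N-1$ we have $v_{a,i}=O(1)$, $|q_{a,i}|\ge q_{\min}$ and $\theta^{a-1}\varepsilon^{-2}\le C|q_{a,i}|$.*

*ii) For $1\le a\le N-3$ we have $|\theta+\lambda\,\partial_q\mathcal R(q_{a,i},v_{a,i})|\le\vartheta$.*

*Proof.* We apply Brouwer's theorem. The unknowns are the $z_i\in\mathcal D$ and an array $\eta=(\eta_0,\dots,\eta_{N-1})$, $\eta_a\in\mathbb R^{2p}$, with $\eta_0=0$ and $\|\eta\|\le\sqrt\varepsilon$. From them we construct potentials, then flows, and then new values of the unknowns.

*Potentials.* For $\xi\in\mathbb R^{2p}$, let $(\Gamma\xi)_0=\xi$ and $(\Gamma\xi)_a=\kappa\theta^{a-1}\xi$ for $1\le a\le N-1$. Put

$$\pi=L^{-1}(\Gamma\xi+\eta),\qquad q_0=0,\qquad \hat q_0=S^{-1}\xi .$$

We determine $\xi$ from the switch equations at age $0$. These read $\rho\hat q_{0,i}=v_{0,i}$, or equivalently

$$\pi_{0,i}+\rho\sum_{l\le i}\hat q_{0,l}=\sum_{l\le i}b_l,\qquad 1\le i\le 2p. \tag{3.10}$$

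By (3.8), (3.9) and $\rho\le\varepsilon^3$, the matrix of this linear system differs by $O(\varepsilon)$ from that of the map

$$\xi\mapsto\big(\xi_i+\kappa(\theta\omega_i-\omega_i')\xi_{2p}\big)_i ,$$

which is triangular with unit diagonal. Hence $\xi$ is uniquely determined, $\xi=O(1)$ and $\xi_{2p}=E+O(\sqrt\varepsilon)$. Now (3.8) and (3.3) give

$$\pi_a=O(\theta^a+\sqrt\varepsilon),\qquad 1\le a\le N-3, \tag{3.11}$$

$$(\pi_{N-2,i},\pi_{N-1,i})=O(\sqrt\varepsilon)+\begin{cases}(c_i,-c_i')& i\text{ odd},\\ (0,0)& i\text{ even}.\end{cases} \tag{3.12}$$

In particular, all the $v_{a,i}$ are $O(1)$.

*Flows.* Let $q_1=\lambda\hat q_0$, so that $q_{1,i}=\lambda E\varepsilon^{-2}(1+O(\sqrt\varepsilon))$. Define $\hat q_a$ and $q_{a+1}$ by (3.6) for $a=1,\dots,N-1$. As long as the preceding flows, from age $1$ on, have modulus at least $q_{\min}$, the terms $\mathcal R$ are $O(1)$ by (3.5). Therefore

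$$q_{a,i}=\theta^{a-1}q_{1,i}+O(1). \tag{3.13}$$

We check that this condition holds up to age $N-1$.

Let $a_0=O(\log N)$ be the least integer with $\theta^{a_0}\le\varepsilon$. For $1\le a\le a_0$, (3.13) gives inductively $q_{a,i}\ge1/(C\varepsilon)$. Item ii) follows for these ages from (3.5).

For $a_0\le a\le N-3$ we have $v_{a,i}=b_i+O(\sqrt\varepsilon)$ by (3.11). For positive $q$ and $v$, the weighted arithmetic-geometric mean inequality gives

$$H(q,v)=(1-\lambda)q+\lambda\Big(\beta q+\frac{vq^{1-\alpha}}{\alpha}\Big)\ge(1-\lambda)q+\lambda v^{1/\alpha}.$$

By induction, $q_{a,i}\ge\bar q_i-O(\sqrt\varepsilon)$ for $a_0\le a\le N-2$. For $q\ge\bar q_i-O(\sqrt\varepsilon)$ and $v=b_i+O(\sqrt\varepsilon)$,

$$\partial_qH(q,v)=\theta-\lambda\beta vq^{-\alpha}\in[\,1-\lambda-O(\sqrt\varepsilon),\ \theta\,]\subset[-\theta,\theta].$$

With (3.5), this completes Item ii). It also gives $|q_{a+1,i}-\bar q_i|\le\theta|q_{a,i}-\bar q_i|+O(\sqrt\varepsilon)$ for $a_0\le a\le N-3$. Since $N=1/\varepsilon$, we obtain $q_{N-2,i}=\bar q_i+O(\sqrt\varepsilon)$.

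The last two steps are governed by (3.12). For odd $i$,

$$(q_{N-1,i},q_{N-1,i+1})=(y_1(c_i),y_2(c_i))+O(\sqrt\varepsilon),$$

so these flows have modulus at least $q_{\min}$. Consequently

$$(q_{N,i},q_{N,i+1})=Z(z_i)+O(\sqrt\varepsilon). \tag{3.14}$$

Thus (3.13) holds for all $1\le a\le N-1$, and Item i) follows.

*New unknowns.* For $1\le a\le N-1$ and odd $i$, let

$$\eta_a^+=S\hat q_a-(\Gamma\xi)_a=S(\hat q_a-\beta\theta^{a-1}q_1),\qquad z_i^+=z_i-Z'(z_*)^{-1}(q_{N,i},q_{N,i+1}),$$

and let $\eta_0^+=0$. By (3.6), (3.13) and (3.9), $\|\eta^+\|\le C\varepsilon\le\sqrt\varepsilon$. By (3.4) and (3.14), $z_i^+\in\mathcal D$. We have defined a continuous map of a compact convex set into itself. At a fixed point, (3.7) holds for every $a$ and $q_N=0=q_0$. □

**Lemma 3.4.** *The orbit given by Lemma 3.3 is an attracting cycle of the auxiliary network.*

*Proof.* The orbit is not a point, since $q_0\ne q_1$. No switch flow on it equals $\pm\delta$, so the laws are smooth near it. Let $\mathcal G$ be the iteration for the switch flows followed by the cyclic shift. Then $(q_a)$ is a fixed point of $\mathcal G$, and $\mathcal G^N$ is the $N$th iterate of the original map. It suffices to show that the derivative of $\mathcal G$ at this point has no eigenvalue $\zeta\in\mathbb C$ with $|\zeta|\ge1$.

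Suppose that $(\dot q_a)$ is an eigenvector for such a $\zeta$. Let $f_a$, $\dot\pi_a$, $\dot X_a$ and $\dot v_a$ be the corresponding variations of $\hat q_a$, $\pi_a$, $X_a$ and $v_a$. Let $u=L\dot\pi$ and $\Pi=\|\dot\pi\|$. With products taken componentwise, the linearized equations are

$$Sf_a=u_a,\qquad \zeta\dot q_{a+1}=(1-\lambda)\dot q_a+\lambda f_a,$$

$$f_a=(\beta+\partial_q\mathcal R)\dot q_a+\partial_v\mathcal R\,\dot v_a\quad(1\le a\le N-1),\qquad \rho f_0=\dot v_0 .$$

The last equation does not contain $\dot q_0$ because $g''(0)=0$. By (3.9), $\|f_0\|\le C\varepsilon^{-2}\Pi$.

For $1\le a\le N$ write

$$\dot q_a=\lambda\theta^{a-1}\zeta^{-a}f_0+x_a,$$

where $\dot q_N=\dot q_0$. Then $\|x_1\|\le\|\dot q_0\|$, and for $1\le a\le N-1$,

$$\zeta x_{a+1}=(\theta+\lambda\partial_q\mathcal R)x_a+\lambda^2\theta^{a-1}\zeta^{-a}\,\partial_q\mathcal R\,f_0+\lambda\,\partial_v\mathcal R\,\dot v_a .$$

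By (3.5), $|\partial_q\mathcal R|\le C|q_{a,i}|^{-\alpha}+\varepsilon^3$ and $|\partial_v\mathcal R|\le C$. Item i) of Lemma 3.3 then shows that the last two terms are $O(\Pi)$. By Item ii),

$$\|x_{a+1}\|\le\vartheta\|x_a\|+C\Pi,\qquad 1\le a\le N-3,$$

and the same holds with $C$ in place of $\vartheta$ for the two remaining ages. It follows that $\|\dot q_0\|=\|\dot q_N\|\le C\vartheta^N\|\dot q_0\|+C\Pi$. Hence $\dot q_0$ and all the $x_a$ are $O(\Pi)$. Substituting back, we get $f_a=\kappa\theta^{a-1}\zeta^{-a}f_0+O(\Pi)$. Applying $S$ gives

$$u_a=\kappa\theta^{a-1}\zeta^{-a}u_0+O(\varepsilon\Pi),\qquad 1\le a\le N-1. \tag{3.15}$$

On the other hand, $\dot v_0=\rho f_0=O(\varepsilon\Pi)$, so $\dot\pi_0=O(\varepsilon\Pi)$. The definition of $L$ gives $u_{a,2p}=\dot X_a+O(\varepsilon\Pi)$ for all $a$. Thus $u_{0,2p}=O(\varepsilon\Pi)$, and by (3.15) all the $\dot X_a$ are $O(\varepsilon\Pi)$. The definition of $L$ now yields $u_0=O(\varepsilon\Pi)$, and (3.15) yields $u=O(\varepsilon\Pi)$.

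By (3.8), $\Pi\le C\varepsilon\Pi$, so $\Pi=0$. Then $f_0=0$ and all the $x_a$ vanish. The eigenvector is zero, which is a contradiction. □

### 3.4. Reduction to a network of pipes.

*Proof of Theorem 3.1.* Fix $N$ and the network of Lemma 3.4. We modify the network in four steps, each of which preserves the existence of an attracting cycle.

*Step 1: approximation of the laws.* As $M\to\infty$,

$$\frac{\varphi(t+M)+\varphi(t-M)}{2\alpha M^{\alpha-1}}\to t,\qquad \frac{\varphi(t\pm M)}{M^\alpha}\to\pm1$$

in $C^2$ on bounded intervals. We use these approximations for the linear laws and for the constants in the switch laws. For large $M$ the cycle persists. Every law now has the form $\sum_lr_l\varphi(t-t_l)$ with $r_l>0$, and no flow of that branch on the cycle equals one of the $t_l$.

*Step 2: pipes in series.* Replace each branch by a path of pipes with laws $r_l\varphi$. Adjust the demands at the nodes of the path so that a flow $t$ in the branch corresponds to the flows $t-t_l$ in the pipes. This gives an affine bijection between the balanced flows of the two networks.

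Adding the equations (2.1) along a path gives the equation of the branch. Hence the two iterations agree on balanced flows. By (2.2), the cycle consists of balanced flows, and the multipliers transversal to them equal $(1-\lambda)^N$. We obtain an attracting cycle without zero flows in a network with laws (1.2) and $h=0$.

*Step 3: positive demands.* Set $d_0=-\sum_{v\ge1}d_v$ and choose $D>\max_{v\ge0}|d_v|$. Add a new supply node. Join it to each old node $v\ge0$ by a pipe with law $r_*\varphi$ and flow $y_v$, and give $v$ the demand $d_v+D>0$. Measure the potentials from the old node $0$, and write the potential of the new supply as $r_*\sigma$. The Newton equations of the new pipes are

$$\varphi(y_v)+\varphi'(y_v)(\hat y_v-y_v)=\sigma-\hat\pi_v/r_*,$$

and the balance equations imply $\sum_v(\hat y_v-D)=0$.

At $1/r_*=0$ these equations determine $\hat y$ and $\sigma$ from $y$ alone. The remaining equations are those of the old network, with demands $d_v+D-\hat y_v$. So the whole linear system is nonsingular, and the iteration depends smoothly on $1/r_*$ near $0$.

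At $1/r_*=0$ and $y=(D,\dots,D)$ we have $\hat y=y$ and $\partial\hat y/\partial y=0$. The old cycle, together with this $y$, is therefore a periodic orbit of the limit map. Its additional multipliers equal $(1-\lambda)^N$. Hence it persists as an attracting cycle for large $r_*$.

*Step 4: the law $\psi$.* Integrating the hypothesis on $\psi''$ twice shows that $M^{-\alpha}\psi(Mt)$ tends to a positive multiple of $\varphi(t)$ as $M\to\infty$, in $C^2$ on compact sets that exclude $0$. Multiplying all the laws by a common constant does not change $\mathcal N_\lambda$. So, for large $M$, the cycle persists for the laws $r_e\psi(Mt)$. Multiplying all flows and demands by $M$ gives the required network. □

**Remark.** At a fixed positive relative roughness, the Colebrook friction factor is a smooth positive function of the inverse Reynolds number near $0$. The Darcy–Weisbach law therefore satisfies the hypothesis of Theorem 3.1 with $\alpha=2$.

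**Remark.** A common initial guess gives all pipes the same velocity [11]. This does not prevent failure. Under (1.2), take a point of the cycle and orient each pipe along its flow. Choose the diameters so that these flows have the prescribed velocity, and then choose the lengths to obtain the coefficients $r_e$.

## 4. The new algorithm.

We now let the steplength vary. The demands $d$ and the vector $h$ are arbitrary, and the laws meet the following requirement.

**Assumption 4.1.** *Each $\varphi_e$ is odd and $C^1$, with $\varphi_e'(t)>0$ for $t\neq0$. There are $C_0\ge1$ and $\gamma>0$ such that*

$$\varphi_e'(t')\le C_0\max\{1,|t'/t|^\gamma\}\,\varphi_e'(t)\qquad\text{for all } e,\ t' \text{ and } t\ne0 .$$

For (1.2) this holds with $C_0=1$ and $\gamma=\alpha-1$, whatever the $r_e$. The *energy*

$$f(q)=\sum_e\int_0^{q_e}\varphi_e(t)\,dt-h^Tq$$

is strictly convex and grows at least quadratically. Its minimizer over balanced flows is $q^*$. We let $\Delta(q)=f(q)-f(q^*)$.

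For a balanced $q$ without zero components, let $s=\hat q-q$ and $\nu=s^T\Phi'(q)s$. By (2.1),

$$-\nabla f(q)^Tz=s^T\Phi'(q)z\qquad\text{whenever } Az=0. \tag{4.1}$$

We use the merit function

$$\Psi_\mu(q)=f(q)-\mu\sum_e\log|q_e|,\qquad\mu>0,$$

which equals $+\infty$ if a flow vanishes. A steplength $\lambda$, of either sign, is accepted if

$$\Psi_\mu(q+\lambda s)\le\Psi_\mu(q)-\mu. \tag{4.2}$$

Logarithmic terms that measure progress are familiar from interior point methods [7]. Here they do not enter the direction, and flows may change sign. As in [9], both $\pm s$ are tried, and descent is not enforced: $f$ may increase.

Define

$$K=50C_0\,m\,(121m)^\gamma,\qquad x=\max_e\Big|\frac{s_e}{q_e}\Big|,\qquad T=\min\Big\{\frac{10m\mu}{\nu},\ \frac{120m}{x}\Big\},$$

and the set of trial steplengths

$$\Lambda=\Big\{\frac{(m+j)T}{2m}:\ 0\le j\le m\Big\}\cup\Big\{T\sin\frac{j}{13m}:\ |j|\le21m\Big\},$$

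where $j$ is an integer.

**Algorithm 1.**

Given a balanced $q^0\ne q^*$ without zero components.
For $k=0,1,2,\dots$ do

1. Solve (2.1) at $q^k$, and compute $s^k$ and $\nu_k$. If $\nu_k=0$, stop.
2. If $k=0$, set $\mu=\nu_0/K$. While $\nu_k<K\mu$, set $\mu=\mu/2$.
3. If $\lambda=1$ satisfies (4.2), set $\lambda_k=1$. Else choose $\lambda_k\in\Lambda$ satisfying (4.2).
4. Set $q^{k+1}=q^k+\lambda_ks^k$.

Each iteration solves one Newton system and evaluates $\Psi_\mu$ at $O(m)$ points. The next lemma shows that Step 3 is well defined. We use Bernstein's inequality [2]: a real trigonometric polynomial $U$ of degree at most $D$ satisfies $\max|U'|\le D\max|U|$.

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $q$ be balanced without zero components.*

*i) $\Delta(q)\le C_1\nu$, where $C_1=11\,C_0\,5^\gamma$.*

*ii) If $\nu\ge K\mu$, then some $\lambda\in\Lambda$ satisfies (4.2).*

*Proof.* *i)* Let $z=q^*-q$. Since $\nabla f(q^*)^Tz=0$,

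$$\Delta(q)=\sum_ez_e^2\int_0^1\tau\,\varphi_e'(q_e+\tau z_e)\,d\tau .$$

Any two positive values of $\tau$ with $|q_e+\tau z_e|<|q_e|/5$ have ratio less than $3/2$. Hence at least one of the intervals $[\frac14,\frac12]$ and $[\frac34,1]$ contains no such value. On that interval $\varphi_e'(q_e+\tau z_e)\ge\varphi_e'(q_e)/(C_05^\gamma)$, and the integral of $\tau$ is at least $3/32$. Therefore $z^T\Phi'(q)z\le C_1\Delta(q)$. Convexity, (4.1) and the Cauchy–Schwarz inequality give

$$\Delta(q)\le-\nabla f(q)^Tz\le\sqrt{\nu\,C_1\Delta(q)} .$$

*ii)* Let $M=\nu/\mu\ge K$ and $P(\lambda)=\prod_e(1+\lambda s_e/q_e)$. Note that $1+Tx\le121m$ and $T\le10m/K$. For $|\lambda|\le T$, Taylor's formula and Assumption 4.1 give

$$f(q+\lambda s)-f(q)\le-\lambda\nu+\frac{C_0}2(121m)^\gamma\lambda^2\nu\le-\lambda\nu+\frac{\lambda^2\nu}{10T}.$$

Since $MT\le10m$, it follows that

$$\frac{\Psi_\mu(q)-\Psi_\mu(q+\lambda s)}{\mu}\ge G(\lambda):=\log|P(\lambda)|+M\lambda-m\frac{\lambda^2}{T^2}.$$

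We must find $\lambda\in\Lambda$ with $G(\lambda)\ge1$.

Suppose first that $T=10m/M$. Express $P(0)=1$ by Lagrange interpolation at the nodes $(m+j)T/(2m)$, $0\le j\le m$. The $j$th coefficient has modulus at most $(2m)^m/(j!(m-j)!)$. These bounds sum to $(4m)^m/m!\le\exp(3m)$. So $\log|P|\ge-3m$ at one of the nodes, and there $G\ge-3m+5m-m\ge1$.

Suppose now that $T=120m/x$. The polynomial

$$Q(\lambda)=P(\lambda)\Big(1+\frac{M\lambda}{10m}\Big)^{10m}\Big(1-\frac{\lambda^2}{T^2}\Big)^m$$

has degree at most $13m$, and $\log|Q|\le G$ on $[-T,T]$. Moreover $Q(0)=1$, and $Q$ has a real zero of modulus $1/x=T/(120m)$. Thus $U(\tau)=Q(T\sin\tau)$ equals $1$ at $0$ and vanishes at a point of modulus at most $1/(76m)$. Bernstein's inequality gives $\max|U|\ge76/13$.

This maximum is attained within distance $1/(26m)$ of a point $j/(13m)$ with $|j|\le21m$. At that point, again by Bernstein's inequality, $|U|\ge38/13>\exp(1)$. Hence $G\ge1$ at the corresponding element of $\Lambda$. □

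### 4.1. Iteration complexity.

Let $\Delta_k=\Delta(q^k)$ and

$$\chi=\frac{\max\{\|q\|:\ q\text{ balanced},\ f(q)\le f(q^0)\}}{\min_e|q_e^0|}\ \ge1 .$$

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $\{q^k\}$ be generated by Algorithm 1.*

*i) Either the algorithm stops at $q^*$, or $q^k\to q^*$.*

*ii) For $\epsilon_f\in(0,1)$, the first index $k$ with $\Delta_k\le\epsilon_f\Delta_0$ satisfies*

$$k\le C_1K\Big(2+\log_2\frac{2C_0C_1\chi^\gamma}{\epsilon_f}\Big)+m\log\chi=O\Big(m^{1+\gamma}\log\frac{2\chi}{\epsilon_f}\Big),$$

*where the implied constant depends only on $C_0$ and $\gamma$.*

*iii) Suppose that the sequence is infinite, that no component of $q^*$ vanishes, and that each $\varphi_e'$ is Lipschitz continuous near $q_e^*$. Then eventually $\lambda_k=1$, and the convergence is quadratic.*

*Proof.* Let $\mu_0=\nu_0/K$. Let $J_k$ be the number of halvings of $\mu$ in iterations $0,\dots,k-1$, and let $\mu_k=2^{-J_k}\mu_0$. Consider

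$$V=\frac{\Delta(q)}{\mu}-\sum_e\log\frac{|q_e|}{|q_e^0|}.$$

By Item i) of Lemma 4.2, initially $V\le C_1K$. Each step decreases $V$ by at least $1$. A halving increases $V$ by $\Delta(q)/\mu$, which is at most $C_1K$ because $\nu<K\mu$ at that moment. Hence

$$\frac{\Delta_k}{\mu_k}+k\le C_1K(1+J_k)+\sum_e\log\frac{|q_e^k|}{|q_e^0|}. \tag{4.3}$$

*i)* If $\nu_k=0$, then $q^k=q^*$ by Lemma 4.2. Suppose that the sequence is infinite. By the growth of $f$, the sum in (4.3) is at most $\Delta_k/(2\mu_0)+C'$, with $C'$ independent of $k$. Then (4.3) forces $J_k\to\infty$, and it gives

$$\Delta_k\le2^{1-J_k}\mu_0\big(C_1K(1+J_k)+C'\big)\to0 .$$

Thus $q^k\to q^*$.

*ii)* The function $\tau\mapsto f(q^0+\tau s^0)$ has derivative $-\nu_0$ at $0$. Between $0$ and its minimizer, its second derivative is at most $C_0\chi^\gamma\nu_0$. Therefore $\Delta_0\ge\nu_0/(2C_0\chi^\gamma)$.

Let $k$ be the first index with $\Delta_k\le\epsilon_f\Delta_0$. In an iteration $l<k$, a halving occurs only if $K\mu>\nu_l>\epsilon_f\Delta_0/C_1$. Since $K\mu_0=\nu_0$, we get

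$$J_k\le1+\log_2(2C_0C_1\chi^\gamma/\epsilon_f).$$

As $f(q^k)\le f(q^0)$, the sum in (4.3) is at most $m\log\chi$. The bound follows.

*iii)* Near $q^*$ the slopes are bounded away from zero, and $s^k\to0$. Hence $f(q^k+s^k)-f(q^k)=-(\frac12+o(1))\nu_k$, while $\sum_e\log|q_e|$ changes by $o(1)$. Since $\nu_k\ge K\mu\ge50\mu$, the unit step eventually satisfies (4.2). The method is then Newton's method for $f$ on the balanced flows, whose Hessian at $q^*$ is positive definite. □

### 4.2. A lower bound.

All the steplengths of Algorithm 1 lie in $[-1,1]$, as do those of [9]. No such rule can avoid a polynomial dependence on $m$. The networks below have several injection nodes.

**Theorem 4.4.** *For every integer $\ell\ge5$ there are a network with $m=3\ell+1$ pipes, $h=0$ and laws (1.2) with $\alpha=2$, and a balanced $q^0$ with $\chi\le2\cdot10^4\ell^7$, such that the following holds. For any $\lambda_k\in[-1,1]$, the iteration $q^{k+1}=\mathcal N_{\lambda_k}(q^k)$, as long as it is defined, satisfies*

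$$\Delta_k\ge3\ell^{-2}\Delta_0\qquad\text{for } 0\le k\le(\ell-5)/15 .$$

*Proof.* Let $R=\ell^3$, $B=100R$ and $\tau=B^{-2}$, so that $R\tau B=1/100$. The network is a ladder with upper and lower nodes numbered $0,\dots,\ell$. The rails go from $j$ to $j-1$ and have coefficient $1$. The rungs go upward and have coefficient $R$.

Each upper node has demand $\tau$, and each lower node has demand $-\tau$. In addition, upper node $0$ withdraws $2$ units, and each of the two nodes numbered $\ell$ injects $1$ unit. Any node may serve as the reference for the potentials.

Balanced flows are parametrized by $y\in\mathbb R^\ell$. With $y_0=1$ and $y_{\ell+1}=0$, the two rails from $j$ to $j-1$ carry $1\pm y_j$, and rung $j$ carries

$$z_j=\tau+D_j,\qquad D_j=y_j-y_{j+1}.$$

We start from $y=0$. We claim that after $k$ steps, with $J=1+3k\le\ell$,

$$|y_j|\le\tfrac12\tau B^{J-j}\qquad\text{for } J\le j\le\ell. \tag{4.4}$$

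This is clear for $k=0$. Assume (4.4) and $J+3\le\ell$, and let $\hat y$ represent $\hat q$.

By (2.1), the balanced flow $w=2\hat q-q$ satisfies $r_e|q_e|w_e=(A^T\hat\pi)_e$. If $w$ circulated around a loop, the potential drops along that loop would be nonnegative and sum to zero. Then $q$ would vanish on the loop, and (2.1) would be singular. So $w$ is acyclic, and $\|w\|$ is at most the total withdrawal, which is at most $3$. It follows that $|\hat y_J|\le3$.

For $J<j\le\ell$, the rail and rung flows around the $j$th loop are positive by (4.4). The Newton equation of that loop is

$$(4+2Rz_{j-1}+2Rz_j)\,\hat y_j=R(D_j^2-D_{j-1}^2)+2Rz_{j-1}\hat y_{j-1}+2Rz_j\hat y_{j+1},$$

where $\hat y_{\ell+1}=0$. Let $Y=\max_{j>J}B^{j-J}|\hat y_j|$. For $j\ge J$ we have $|D_j|\le\tau B^{J-j}$ and $z_j\le2\tau$. Hence

$$4Y\le R\tau^2B+4R\tau B\,(Y+3)+4R\tau Y/B,$$

which implies $Y\le1$. For $j\ge J+3$, the new value of $y_j$ therefore has modulus at most

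$$2|y_j|+|\hat y_j|\le(\tau+1)B^{J-j}\le\tfrac12\tau B^{J+3-j}.$$

This proves the claim.

If $k\le(\ell-5)/15$, then $J\le\ell/5$. By (4.4), $\sum_{j<J}z_j=J\tau+1-y_J\ge1$. Each pair of rails has energy at least $2/3$. By convexity,

$$f(q^k)-\frac{2\ell}3\ge\frac{R}{3J^2}\ge8\ell .$$

The flow with $y_j=1-j/(\ell+1)$ shows that

$$0\le f(q^*)-\frac{2\ell}3\le2\ell+\frac{8R}{3\ell^2}\le5\ell .$$

Thus $\Delta_k\ge3\ell$, while $\Delta_0\le f(q^0)-2\ell/3\le\ell^3$. Finally, $f(q)\le f(q^0)\le2\ell^3$ implies $\|q\|\le2\ell$, and the smallest initial flow is $\tau=10^{-4}\ell^{-6}$. This gives the bound on $\chi$. □

## 5. Conclusions.

Newton's method for pipe networks is not globally convergent with any constant steplength in $(0,1]$ chosen independently of the network. The failure needs no valves or pumps, and it occurs on open sets of data and initial guesses, with a uniformly invertible Jacobian along the iterates. Under Assumption 4.1, a nonmonotone linesearch along the same directions restores convergence with a polynomial iteration bound.

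For the quadratic law, when $\log(\chi/\epsilon_f)=O(\log m)$, our bounds are $\Omega(m)$ and $O(m^2\log m)$ iterations. We have not closed this gap. Theorem 3.1 is an existence result and says nothing about how often real networks cycle. It would be of interest to find the smallest network that cycles, and to decide whether the ordinary Armijo rule also admits a polynomial bound.
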